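# The Nonce Length Needed for Last-Message Strategies in a Multi-Agent System with an Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents control a stochastic system for $T$ stages and choose when to exchange their states over an encrypted channel. An adversary sees all traffic, and each attempt to communicate is erased with probability at most $p<1$. Kartik, Sudhakara, Jain and Nayyar state that the agents may forget every message except the last. This is false, because old messages serve as a secret key. We ask how many secret random bits, appended to each message, make the statement approximately true. Fix $p\in(0,1)$. Suppose that stage control costs lie in $[0,1]$, and that the agents' alphabets, the communication cost and the bit length of the public variables are polynomial in $T$. With about $\kappa\log^2T/\log(1/p)$ appended bits, the worst-case loss from forgetting is $\Theta(T)$ for $\kappa<1/2$ and $T^{3/2-\kappa+o(1)}$ for $\kappa\ge1/2$. The upper bound needs neither stationarity nor mixing. The lower bound holds under perfect encryption when some transmissions are prohibitively costly. For alphabets of constant size we obtain the same order $\log^2T$, but not the exact constant.

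## I. Introduction

Agents who act on different information can coordinate by exchanging messages. The messages accumulate, and a strategy that uses all of them is hard to compute and to store. It is therefore useful to know which messages can be discarded. In a cooperative problem, a message that reveals the current state makes its predecessors obsolete. Against an adversary, an obsolete message may still be valuable, because the agents know it and the adversary does not.

Kartik, Sudhakara, Jain and Nayyar [1] study a zero-sum game in which either of two agents can trigger an exchange of their local states over an erasure channel. The adversary observes who asked to communicate and whether the attempt succeeded. It does not observe the agents' control actions. Proposition 2 of [1] asserts that, under encryption, some min-max strategy uses only the current local state, the last delivered message and the public history. Section II-A gives a two-stage counterexample.

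There is a natural repair: append a *nonce*, a string of $n$ fresh secret random bits, to every message. In this paper we ask how long the nonce must be. Standard arguments for reducing shared randomness suggest $O(\log T)$ bits, and this is enough for a reliable channel. With erasures it is not. For fixed $p\in(0,1)$, bounded control costs and instances of polynomial size (Section II), the threshold between linear and sublinear worst-case loss is
$$
n=\Big(\frac12+o(1)\Big)\frac{\log^2T}{\log(1/p)} .
$$
We also determine the exponent of the loss above the threshold.

The square has a simple explanation. An erased attempt reveals its timing and delivers no new nonce. A string of $j$ erasures occurs at most about $Tp^j$ times, so it can be followed by a wait of about $p^{-j}$ stages without exhausting the horizon. The length of that wait reveals $j\log(1/p)$ bits. Summing up to $j=\log T/\log(1/p)$ gives the threshold. Thus the worst case is exponential backoff, and we show that an adversary can force it.

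*a) Related Works:* The model of [1] extends the team problem of [2], and its dynamic program comes from [3]. It is well known that a team loses by lacking shared secret randomness [4], [5]; see [6] for recent work on stochastic games. Gossner and Tomala [7] showed that a team can draw such randomness from its past observations, and characterized the resulting long-run value of a repeated game. Valizadeh and Gohari [8] extended this result, and gave convergence rates for a single player with a leaked random source. These works concern entropy rates for players who remember everything. Here the secret is discarded at each delivery, and its required size is governed by rare events. Our lower bound uses the entropy accounting of [7], [9].

Our upper bound replaces a distribution by a random sample. This idea is due to Ahlswede [10] and Newman [11], and appears for games in [12]. The concentration step is a form of soft covering [13]. Timing attacks on encrypted remote estimation are studied in [14], and cryptographic re-keying for encrypted control in [15]. To our knowledge, no earlier work determines the amount of secret randomness needed between deliveries.

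*b) Notation:* Upper case letters denote random variables, and $X_{s:t}=(X_s,\dots,X_t)$. The index $t^+$ refers to stage $t$ after communication. Logarithms, entropies and mutual informations are in base two, and $[y]^+=\max\{y,0\}$. We put
$$\lambda=\log(1/p),\qquad \nu_T=\log^2T/\lambda,$$
with $\lambda=\infty$ when $p=0$. Asymptotic statements refer to $T\to\infty$ with $p$ and $\kappa$ fixed.

## II. Problem Formulation

We use the model of [1, Section IV-D]. All alphabets are finite. The global state $X^0_t$ and the local states $X_t=(X^1_t,X^2_t)\in\mathcal X$ evolve as
$$
X^0_{t+1}=k^0_t(X^0_t,U^a_t,W^0_t),\qquad X^i_{t+1}=k^i_t(X^0_t,X^i_t,U^i_t,W^i_t).
$$
Here $U_t=(U^1_t,U^2_t)\in\mathcal U$ are the agents' actions and $U^a_t$ is the adversary's action. The initial states and all noises are independent.

Each stage begins with decisions $M_t=(M^1_t,M^2_t)\in\{0,1\}^2$. The stage contains an *attempt* if $M_t\ne(0,0)$. An attempt is erased with probability $p_e(X^0_t)$ and is otherwise a *success*. On a success, $E_t=1$ and $Z^{er}_t=X_t$. In all other cases, $E_t=0$ and $Z^{er}_t=\phi$. The adversary overhears $Y_t=l_t(Z^{er}_t,M_t,X^0_t,W^y_t)$. Encryption is *perfect* if $Y_t$ is constant. The three control actions are then chosen simultaneously.

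In Game $\mathscr G_n$, agent 1's local state has an additional component $N_t$, the nonce. The nonces are independent and uniform on $\{0,1\}^n$. They do not enter the dynamics, the costs or $Y_t$. A success delivers the *message* $(X_t,N_t)$ to both agents. Each $\mathscr G_n$ is itself an instance of the model of [1], and $\mathscr G_0$ is the original game.

**Information structure and decision strategies:** The adversary knows the public history
$$
C_t=(X^0_{1:t},U^a_{1:t-1},M_{1:t-1},E_{1:t-1},Y_{1:t-1}),\qquad C_{t^+}=(C_t,M_t,E_t,Y_t).
$$
Each agent knows the public history, its own states and actions, and the *archive* $D_t$ (or $D_{t^+}$) of all messages delivered so far. The players randomize independently.

A team strategy is a *last-message strategy* if each decision depends only on the agent's current local state, the most recent message (if any) and the public history. This is the class in [1, Proposition 2], applied to $\mathscr G_n$.

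**Strategy optimization problem:** A team strategy $\sigma$ and an adversary strategy $g^a$ have cost
$$
J(\sigma,g^a)=\mathbb E\sum_{t=1}^T\Big[c_t(X^0_t,X_t,U_t,U^a_t)+\rho(X^0_t,X_t)\mathbf 1\{M_t\neq(0,0)\}\Big].
$$
Let $S^u_n=\min_\sigma\max_{g^a}J(\sigma,g^a)$ in $\mathscr G_n$. Let $S^{\rm last}_n$ be the same quantity with $\sigma$ restricted to last-message strategies.

**Assumption 1.** We have $0\le c_t\le1$, $\rho\ge0$, and $p_e(x)\le p<1$ for every global state $x$.

A team that never communicates pays at most $T$, so $0\le S^u_n\le S^{\rm last}_n\le T$. The *size* of an instance is
$$
Q=\max\big\{2,\ |\mathcal X||\mathcal U|,\ 1+\max\rho,\ \log(|\mathcal X^0||\mathcal U^a||\mathcal Y|)\big\},
$$
where the nonce is not counted in $\mathcal X$. We study the worst-case loss
$$
\Delta_p(T,n)=\sup\,\big(S^{\rm last}_n-S^u_n\big).
$$
The supremum is over instances with horizon $T$ that satisfy Assumption 1 and have $Q\le T^5$. Any larger fixed power of $T$ gives the same results.

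### A. An Example in Which the Last Message Is Not Enough

Let $T=2$ and $n=0$. Communication is free, reliable and perfectly encrypted. Agent 1's two states are independent fair bits, and agent 2's state is constant. The only cost is at stage 2, where all three players choose from $\{1,2,3,4\}$. It is $0$ if $U^1_2=U^2_2\ne U^a_2$ and $1$ otherwise.

Given $C_{2^+}$, the adversary obtains
$$\mathbb P(U^1_2\ne U^2_2)+\max_u\mathbb P(U^1_2=U^2_2=u)\ge1/4.$$
Equality holds only if the agents always agree and their common action is uniform. They achieve this by sending and remembering both bits.

Under a last-message strategy, their actions are independent given $C_{2^+}$ and the last message. If they always agree, the common action is therefore a function of these variables, and takes at most two values given $C_{2^+}$. Hence no last-message strategy is min-max.

**Remark 1.** The argument in [1, Appendix III] replaces the agents by a coordinator and applies a two-player result from [16]. That result lets the informed player randomize secretly. The coordinator cannot do so, since both agents must be able to compute its prescription. The result of [1] that we use below does not depend on this step.

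## III. Preliminary Results

**Proposition 1** ([1, Proposition 1 and Claim 1]). *For every team strategy there is one with the same cost against every adversary strategy, in which each decision depends only on the agent's current local state, the public history and the archive.*

Let $\sigma$ be a strategy of this form in some game $\mathscr G_{n'}$. The archive is constant from one success to the next. For each value $d$ of the archive, $\sigma$ therefore specifies a *rule* $\sigma_d$. The rule governs play from the control actions that follow a success through the communication decisions that produce the next one. We write $\sigma_\varnothing$ for the rule used before the first success.

We may take $\sigma_d$ to depend only on $X^i_t$ and the public history. Indeed, an undelivered nonce is only private randomness for agent 1 within one stage. We average agent 1's communication law over that nonce. When $E_t=0$, we average its control law over the conditional law of the nonce given $M^1_t$. This leaves the law of the states, actions and public history unchanged up to the next success.

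We next identify a small set of traffic patterns that contains the realized ones with high probability. The *gap* of an attempt is the time since the previous attempt, or since time 0 for the first. Fix $\varepsilon\in(0,1)$ and put
$$
b_i=\min\{T,\lfloor p^iT/\varepsilon\rfloor\},\qquad R=\big\lfloor\log(T/\varepsilon)/\lambda\big\rfloor+1 .
$$
Then $b_i\ge1$ for $1\le i<R$, and $b_R=0$. An erased attempt raises an *alarm* if, for some $i\le R$, the last $i$ attempts (this one included) were all erased and the earliest of them had gap greater than $b_i$. Alarms are determined by the public history.

**Lemma 1.** *Let Assumption 1 hold.*

1. *Under any strategies, the probability that an alarm ever occurs is at most $R\varepsilon$.*
2. *Fix $s<t$. Suppose there is a success at $s$, and neither a success nor an alarm strictly between $s$ and $t$. Then $M_{s+1:t-1}$ has at most $\Pi=3^R\prod_{i=1}^{R-1}b_i$ possible values, and*
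$$
\log\Pi\le\frac{\log T\,\log(T/\varepsilon^2)}{2\lambda}+2R .
$$

*Proof.* See Appendix I. ∎

## IV. Characterization of the Nonce Length

### A. A Sufficient Length

At each success, the agents discard the true archive and use the nonce to select a fictitious one. The selection uses a codebook $d(h,x,v)$, indexed by the public history $h$, the delivered state $x$ and the nonce $v$. The codebook is part of the strategy and is known to the adversary.

> **Algorithm 1.** Strategy $\hat\sigma$ for agent $i$.
>
> Set the current rule to $\sigma_\varnothing$. For $t=1,\dots,T$:
>
> **Before communication:** If an alarm has occurred, set $M^i_t=0$. Otherwise draw $M^i_t$ from the current rule.
>
> **After communication:** If $E_t=1$, replace the current rule by $\sigma_d$ with $d=d(C_{t^+},X_t,N_t)$. Draw $U^i_t$ from the current rule.

The current rule is a function of the last message and the public history, so $\hat\sigma$ is a last-message strategy.

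**Theorem 1.** *Let Assumption 1 hold, let $\varepsilon\in(0,1)$, and suppose that*
$$
n\ge\frac{\log T\,\log(T/\varepsilon^2)}{2\lambda}+2R+4\log\frac{QT}{\varepsilon}+9. \tag{1}
$$
*For every $n'\ge0$ and every team strategy $\sigma$ in $\mathscr G_{n'}$, there is a last-message strategy $\hat\sigma$ in $\mathscr G_n$ such that*
$$J(\hat\sigma,g^a)\le J(\sigma,g^a)+(R+1)\varepsilon T\quad\text{for all }g^a .$$
*In particular, $S^{\rm last}_n\le\inf_{n'}S^u_{n'}+(R+1)\varepsilon T$.*

*Proof.* See Appendix II. ∎

The forgetful team thus competes with a team that has full memory and arbitrarily long nonces. For $p=0$, condition (1) becomes $n\ge4\log(QT/\varepsilon)+11$. For fixed $p$, and $Q$ and $1/\varepsilon$ polynomial in $T$, the secret that must be retained has $T^{O(\log T)}$ possible values. The archive, which enters the belief in the dynamic program of [1], can have exponentially many.

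### B. A Necessary Length

**Theorem 2.** *Fix $p\in(0,1)$ and $\kappa\ge0$. Let $n=n(T)\ge1$ satisfy $n/\nu_T\to\kappa$. There are two families of instances satisfying Assumption 1, with perfect encryption, $p_e\in\{0,p\}$ and $\rho\in\{0,T\}$, that have the following properties.*

1. *The first family has size $O(T^4)$. In it, $S^{\rm last}_n-S^u_n=\Omega(T)$ if $\kappa<1/2$, and $S^{\rm last}_n-S^u_n\ge T^{3/2-\kappa-o(1)}$ if $\kappa\ge1/2$.*
2. *The second family has time-varying dynamics, and its alphabets (apart from the nonce) are bounded by an absolute constant. In it, $S^u_n\le T/\log T$ for large $T$, while $S^{\rm last}_n=\Omega(T)$ if $\kappa<1/8$.*

*Proof.* See Appendix III. ∎

In both families the agents must repeatedly meet in a time slot that the adversary cannot predict. The slot has to come from their shared secret, and an attempt in that slot reveals it.

### C. The Worst-Case Loss

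**Theorem 3.** *Fix $p\in(0,1)$ and $\kappa\ge0$. Let $n=n(T)\ge1$ satisfy $n/\nu_T\to\kappa$. Then*
$$
\Delta_p(T,n)=\begin{cases}\Theta(T),&\kappa<1/2,\\ T^{3/2-\kappa+o(1)},&\kappa\ge1/2.\end{cases}
$$

*Proof.* The lower bounds are part 1 of Theorem 2. The bound $\Delta_p\le T$ settles the case $\kappa\le1/2$. For $\kappa>1/2$, take $0<\gamma<\kappa-1/2$ and $\varepsilon=T^{-\gamma}$. The right side of (1) is then $(1/2+\gamma)\nu_T+O(\log T)$, which is below $n$ for large $T$. Theorem 1 gives $\Delta_p=O(T^{1-\gamma}\log T)$, and $\gamma$ can be arbitrarily close to $\kappa-1/2$. ∎

In particular, the threshold is $\frac12\nu_T$ bits for a vanishing loss per stage, and $\frac32\nu_T$ bits for a vanishing total loss.

## V. Conclusions

A team facing an eavesdropper cannot in general discard its old messages. When the erasure probability is bounded away from one, it can do so at small loss if each message carries a long enough secret nonce. For instances of polynomial size and fixed $p\in(0,1)$, we found the required length to first order, together with the exponent of the remaining loss.

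Two questions remain open. For alphabets of constant size and polynomially bounded communication cost, our results place the threshold between $\frac18\nu_T$ and $\frac12\nu_T$. Also, our lower bounds use either a prohibitive communication cost or imperfect encryption (Remark 2). We do not know the threshold when encryption is perfect and the communication cost is bounded by a constant.

## Appendix I: Proof of Lemma 1

The case $p=0$ is immediate, so let $p>0$.

*Part 1.* Fix $i\le R$. If $b_i=T$, no gap exceeds $b_i$. Otherwise, since the gaps sum to at most $T$, at most $T/(b_i+1)\le\varepsilon p^{-i}$ attempts have gap greater than $b_i$. The gap of an attempt is determined before its erasure is drawn. Given the past, the probability that this attempt and the next $i-1$ all occur and are erased is at most $p^i$. So index $i$ causes an alarm with probability at most $\varepsilon$. Summing over $i$ proves the claim.

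*Part 2.* Let $r$ be the number of attempts strictly between $s$ and $t$. The last of them raises no alarm. Hence $r<R$, and the $j$-th has gap at most $b_{r-j+1}$. Each attempt has three possible values of $M$. The number of sequences is therefore at most $\sum_{r<R}3^r\prod_{i\le r}b_i\le\Pi$. Finally, $\log3<2$ and, by monotonicity,
$$
\sum_{i=1}^{R-1}\log b_i\le\int_0^\infty\min\big\{\log T,[\log(T/\varepsilon)-\lambda y]^+\big\}\,dy
=\frac{\log T\log(1/\varepsilon)+\frac12\log^2T}{\lambda}.\qquad∎
$$

## Appendix II: Proof of Theorem 1

Take $\sigma$ in the form of Proposition 1. A *start* is a value $(h,x)$ of $(C_{s^+},X_s)$ with a success at $s$. Let $\mu(\cdot\mid h,x)$ be the conditional law of the archive $D_{s^+}$ under $\sigma$. It does not depend on $g^a$, because the adversary's action probabilities are functions of $h$ and cancel in Bayes' rule. If the start has probability zero against every adversary, choose $\mu$ arbitrarily.

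**Step 1: Outcomes.** Fix a start at time $s$ and a target time $t\ge s$. The *outcome* of the start is

- $(C_{t'^+},X_{t'})$, if the next success occurs at a time $t'\le t$;
- $(C_{t^+},X_t,U_t)$, if there is no success in $(s,t]$.

Each stage adds at most $Q+3$ bits to the public history. So a start has at most $Q2^{(Q+3)T}$ outcomes, over all target times together.

Under the rule $\sigma_d$ and the strategy $g^a$, the probability of an outcome $o$ factors as $w(o)q_d(o)$. The factor $w(o)$ is the product of the conditional probabilities of the new adversary actions, global states and observations $Y$ recorded in $o$. It does not depend on $d$: an observation $Y$ involves the local states only at a success, and those states are recorded in $o$. The factor $q_d(o)\in[0,1]$ is the probability of the traffic $(M,E)$ and the terminal variables of $o$, when the variables covered by $w$ are held at their recorded values. It does not depend on $g^a$.

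Call $o$ *admissible* if it has no alarm before its last stage. By Lemma 1, admissible outcomes have at most $8T\Pi$ traffic patterns. The factor $8T$ accounts for the time and the traffic of the last stage. For fixed traffic and terminal variables, $w$ sums to one over the remaining coordinates, as one sees by summing them from last to first. Therefore, for every $g^a$,
$$
\sum_{o\text{ admissible}}w(o)\le8T\Pi Q. \tag{2}
$$

**Step 2: The codebook.** For each start, draw the $2^n$ archives $d(h,x,v)$ independently from $\mu(\cdot\mid h,x)$. Put
$$
q(o)=\sum_d\mu(d\mid h,x)q_d(o),\qquad \hat q(o)=2^{-n}\sum_vq_{d(h,x,v)}(o),
$$
and let $\eta=\varepsilon/(2QT)$ and $\beta=\eta/(8T\Pi Q)$. Bernstein's inequality with $a=\eta q(o)+\beta$ gives
$$
\Pr\big(|\hat q(o)-q(o)|>a\big)\le2\exp\Big(-\frac{2^na^2}{2q(o)+2a/3}\Big)\le2\exp(-2^n\eta\beta/3).
$$
By (1) and Lemma 1, $2^n\ge2^9\Pi(QT/\varepsilon)^4$. Hence $2^n\eta\beta/3\ge5QT$. Since $2Q2^{(Q+3)T}<e^{5QT}$, some codebook satisfies $|\hat q(o)-q(o)|\le\eta q(o)+\beta$ for all outcomes.

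Fix such a codebook for each start. The choice does not involve $g^a$. For a given target time we have $\sum_ow(o)q(o)=1$. With (2), it follows that for every target time and every $g^a$,
$$
\sum_{o\text{ admissible}}w(o)\,|\hat q(o)-q(o)|\le2\eta . \tag{3}
$$

**Step 3: Accumulation of errors.** Fix $g^a$ and $t$. Let $P$ and $\hat P$ be the laws under $\sigma$ and under Algorithm 1. The algorithm does not use a nonce before it is delivered, so under $\hat P$ the delivered nonce is uniform given the start. For an outcome $o$ of a start with public history $h$, we therefore have
$$
P(o)=\sum_xP(h,x)\,w(o)\,q(o\mid h,x),\qquad \hat P(o)=\sum_x\hat P(h,x)\,w(o)\,\hat q(o\mid h,x),
$$
provided $o$ is admissible.

Let $e_j$ be the sum of $|\hat P-P|$ over alarm-free starts that are the $j$-th success and occur by time $t$. Let $e'_j$ be the sum of $|\hat P-P|$ over values of $(C_{t^+},X_t,U_t)$ with exactly $j$ successes and no alarm before $t$. The two strategies agree until the first success or alarm, so $e_1=e'_0=0$. Writing $\hat P\hat q-Pq=\hat P(\hat q-q)+(\hat P-P)q$ and using (3), we get
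$$
e_{j+1}+e'_j\le e_j+2\eta\qquad(j\ge1).
$$
Consequently $\sum_je'_j\le2\eta T=\varepsilon/Q$.

After averaging over $U^a_t$, the cost of stage $t$ is a function of $(C_{t^+},X_t,U_t)$ with values in $[0,Q]$. Its expectations under $P$ and $\hat P$, restricted to histories with no alarm before $t$, thus differ by at most $\varepsilon$. After an alarm, $\hat\sigma$ is silent and pays at most 1 per stage. By Lemma 1, those histories contribute at most $R\varepsilon$. Summing over $t$ proves the theorem. ∎

## Appendix III: Proof of Theorem 2

### A. The Instances

Let $T'=\lfloor T/3\rfloor$. Phase 1 consists of the first $T'$ stages, phase 3 of the last $T'$, and phase 2 of the rest. Control costs are zero outside phase 3. In phase 1 the local states are blank and $p_e=\rho=0$. Afterwards $p_e=p$, and every attempt is *forbidden*, meaning that it costs $T$, unless it is declared free below.

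Phase 2 is divided into rounds. A round with $\ell$ *slots* has $\ell+2$ stages and proceeds as follows.

- Each agent $i$ selects a slot $\tau^i\in\{1,\dots,\ell\}$ through its control actions. In the transition that follows agent 1's selection, a fair bit $B$ is added to its local state.
- Slot $s$ is the communication step of stage $s+1$. An attempt there is free if $\tau^1=\tau^2=s$.
- At the control step of stage $\ell+1$, agent 2 stores a guess $\hat B$ in its local state. At the same step the adversary may *check*, which freezes the states and ends the rounds.
- Otherwise, stage $\ell+2$ erases the selections, $B$ and $\hat B$.

*Family 1.* In the stage before each round, the adversary either ends the rounds or chooses a power of two $\ell\ge2$ such that the round fits in phase 2. The agents select their slots in the first stage of the round. At the same step the adversary may *challenge* with a set $A\subseteq\{1,\dots,\ell\}$, which also freezes the states and ends the rounds. Each stage of phase 3 costs
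$$
\begin{cases}\frac12+\frac12\big(\mathbf 1\{\tau^1\in A\}-|A|/\ell\big)&\text{after a challenge},\\ \frac12+\frac12\mathbf 1\{\hat B\ne B\}&\text{after a check},\\ \frac12&\text{otherwise.}\end{cases}
$$
Each local alphabet has $O(T)$ elements. The global state and the adversary's action have $O(T)$ bits. So the size is $O(T^4)$.

*Family 2.* Let $\ell$ be the largest power of two not exceeding $\sqrt T$. There are $m=\lfloor\ell/\log T\rfloor$ rounds of $\ell$ slots each, which fit in phase 2 for large $T$. At stage $s\le\ell$ of a round, an agent that has not yet selected may select slot $s$, and at stage $\ell$ it must. The adversary may *fire* at one of these $\ell$ control steps. If it fires at stage $\tau^1$, agent 1 is *caught*, and a permanent flag is set in its local state. Each stage of phase 3 costs 1 if agent 1 was caught or a check found $\hat B\ne B$, and 0 otherwise.

In Family 2, a local state records only whether the agent is waiting, has just selected, or selected earlier, together with its bit and its flag. The global state records the phase, a check, and whether the adversary has just fired or fired earlier in the round. All alphabets are therefore bounded by an absolute constant.

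*A team with full memory.* The agents communicate throughout phase 1 and collect at least $T'$ secret bits, since $n\ge1$. In each round they use $\log\ell\le\ell/2$ unused bits to select a common uniform slot. For large $T$ these bits never run out. Agent 1 attempts in that slot exactly when $B=1$, so agent 2 learns $B$ whether or not the attempt is erased.

In Family 1, challenges and checks then gain nothing in expectation, so $S^u_n\le T'/2$. In Family 2, the round has no traffic up to the selection, so agent 1 is caught with probability at most $1/\ell$ per round. Hence $S^u_n\le T'm/\ell\le T/\log T$.

### B. The Information Revealed by One Round

Fix a last-message strategy and a constant $0<\theta<p/30$. Condition on the public history at the beginning of a round. In Family 2, condition also on agent 1 not having been caught. As in Appendix II, the resulting law does not depend on the adversary's earlier strategy.

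Let $K$ be the last message, or a constant if there is none. Suppose the adversary is *passive* in the round, that is, it does not challenge, fire or check. Let $P$ be the law of the round, and let $\tilde P$ be its law when every attempt is erased. Let $O$ be the traffic in the round. For $z>0$, call the round *$z$-safe* if

(a) $P(\text{a forbidden attempt occurs})\le\theta$;

(b) $P(\hat B\ne B)\le\theta$;

(c) $P(\tau^1\in A)\le2\theta$ for every set $A$ of at most $z$ slots.

**Lemma 2.** *In a $z$-safe round, $a=\tilde P(\text{an attempt occurs})$ is at least $1/3$, and under $\tilde P$,*
$$
I(K;O)\ge a\,\big[(1-30\theta/p)\log z-3\big]^+ .
$$

*Proof.* Put $\delta=2\theta/p<1/15$. Let $F$ be the event that a forbidden attempt occurs or $\hat B\ne B$. A round contains at most one free attempt. If that attempt is erased, the true round coincides with the all-erased round up to the first forbidden attempt, or to the end if there is none. Thus $P(F)\ge p\tilde P(F)$, and so $\tilde P(F)\le\delta$.

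Draw $B$ and each agent's private randomness for the round in advance. Agent 1's randomness includes its new nonces. Let $\bar\tau^i$ be the slot that agent $i$ would select if shown no traffic in the round, and let $\bar B$ be agent 2's guess in that case. The local states begin blank, so each of these is a function of $K$ and of that agent's randomness. Hence $\bar\tau^1$ and $\bar\tau^2$ are independent given $K$, and $B$ is independent of $(K,\bar\tau^1,\bar\tau^2,\bar B)$.

If no forbidden attempt occurs, then $\tau^i=\bar\tau^i$ for both agents. If no attempt occurs at all, then also $\hat B=\bar B$. This has two consequences.

First, $\bar B\ne B$ implies $F$ or an attempt. So $a\ge1/2-\delta\ge1/3$.

Second, the event $\{\bar\tau^1\ne\bar\tau^2,\ \bar B\ne B\}$ is contained in $F$. So $\tilde P(\bar\tau^1\ne\bar\tau^2)\le2\delta$. Let $\tau^*=\tau^*(K)$ be a most likely value of $\bar\tau^1$ given $K$. By conditional independence, $\tilde P(\bar\tau^1\neq\tau^*)\le2\delta$.

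Let $A=\{s:\tilde P(\tau^*=s)>1/z\}$, so that $|A|\le z$. By (a) and (c), $\tilde P(\bar\tau^1\in A)=P(\bar\tau^1\in A)\le3\theta\le2\delta$. Consider the event that the first attempt is in slot $\tau^*$ and $\tau^*\notin A$. Under $\tilde P$ its probability is at least $a-5\delta$. Under the product of the marginals of $K$ and $O$, its probability is at most $1/z$. For $z\ge1$, data processing for relative entropy gives
$$
I(K;O)\ge(a-5\delta)\log z-1\ge a\big[(1-15\delta)\log z-3\big].
$$
Nonnegativity of mutual information covers the remaining cases. ∎

### C. Runs of Erasures

Fix a depth $r$ and positive numbers $z_0,\dots,z_{r-1}$. A *run* is a sequence of consecutive rounds. The *level* of a round is the number of earlier rounds of the run that contained an attempt. A round at level $j$ is treated as follows.

1. If it is not $z_j$-safe, it is the last round of the run, and the run is a *hit at level $j$*.
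2. Otherwise the adversary is passive. If the round contains two or more attempts, the run ends, again as a hit at level $j$.
3. Otherwise the run ends as a *miss* if the round contained a success, if level $r$ has been reached, or if $r^2$ rounds have been played. In all other cases the run continues.

The adversary can carry out this procedure from the public history and the team's strategy.

**Lemma 3.** *Suppose that $K$ has at most $2^{\bar n}$ values and that*
$$\Lambda=\sum_{j<r}\big[(1-30\theta/p)\log z_j-3\big]^+>0.$$
*Condition at the beginning of a run as in part B, and let $\pi_j$ be the probability of a hit at level $j$. Then*
$$
\sum_{j<r}p^{-j-1}\pi_j\ \ge\ 1-\frac{\bar n}{\Lambda}-\frac3r . \tag{4}
$$

*Proof.* First play the run with every attempt erased, so that $K$ never changes. The posterior of $K$ at each public history equals the true posterior, because the erasures contribute the same likelihood factor for every value of $K$. Hence Lemma 2 applies in every safe round.

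Credit a safe round at level $j$ with the $j$-th term of $\Lambda$ if it contains an attempt. By Lemma 2 and the chain rule, the expected total credit is at most $H(K)\le\bar n$. Reaching level $r$ earns credit $\Lambda$, so it has probability at most $\bar n/\Lambda$.

Each safe round contains an attempt with conditional probability at least $1/3$, and at most $r$ of them do. The expected number of safe rounds is thus at most $3r$, and $r^2$ of them are played with probability at most $3/r$. So the hit probabilities $\tilde\pi_j$ of the all-erased run sum to at least the right side of (4).

A hit at level $j$ depends on at most the first $j+1$ erasures of the run. These are independent of all other randomness, so $\pi_j\ge p^{j+1}\tilde\pi_j$. ∎

In both families we may take $\bar n=n+O(\log T)=(\kappa+o(1))\nu_T$. We use the depth $r=\lceil\alpha\log T/\lambda\rceil$ for a constant $\alpha>0$ chosen below. Then $p^r=\Theta(T^{-\alpha})$.

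### D. Family 1

At level $j$ the adversary chooses $\ell_j$, the largest power of two not exceeding $\min\{2p^{-j},T'/(4r^2)\}$. Let $z_j=\theta\ell_j$. Then $\log z_j=\min\{j\lambda,\log T\}+O(\log\log T)$, and so
$$
\Lambda=\big((1-30\theta/p)\psi(\alpha)+o(1)\big)\nu_T,\qquad\psi(\alpha)=\int_0^\alpha\min\{y,1\}\,dy .
$$
Choose $\alpha$ with $\psi(\alpha)>\kappa$, and then $\theta$ with $(1-30\theta/p)\psi(\alpha)>\kappa$. For large $T$, the right side of (4) exceeds a constant $\theta_0>0$. Each run is therefore a hit with conditional probability at least $\theta_0p^r$.

The adversary starts new runs until there is a hit or at least $T'/2$ stages of phase 2 have elapsed. It then ends the rounds. A run lasts at most $T'/2$ stages, so every run fits in phase 2.

Level $j$ is reached with probability at most $p^j$, and it has at most $r^2$ rounds of at most $4p^{-j}$ stages each. The conditional expected duration of a run is thus at most $4r^3$. Let $\mathcal N$ be the number of runs, and let $\pi$ be the probability that one of them is a hit. Then
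$$
\pi\ge\theta_0p^r\,\mathbb E\mathcal N,\qquad4r^3\,\mathbb E\mathcal N\ge(1-\pi)T'/2 .
$$
Hence $\pi\ge y/(1+y)$, where $y=\theta_0p^rT'/(8r^3)=T^{1-\alpha+o(1)}$.

In an unsafe round, the adversary acts as follows. If (c) fails, it challenges with a violating set $A$, for which $P(\tau^1\in A)-|A|/\ell_j\ge\theta$. Otherwise, if (b) fails, it checks. If only (a) fails, it stays passive. A challenge is simultaneous with the selection and a check with the guess, so neither changes the probability that it exploits.

In each case the conditional expected total cost is at least $(1+\theta)T'/2$. The same bound holds after a round with two attempts, since one of them was forbidden. Without a hit, the cost is at least $T'/2$. These bounds are uniform over last-message strategies, so
$$
S^{\rm last}_n-S^u_n\ge\frac{\theta T'}2\cdot\frac y{1+y}.
$$

If $\kappa<1/2$, we can choose $\alpha<1$. Then $y\to\infty$ and the loss is $\Omega(T)$. If $\kappa\ge1/2$, any $\alpha>\kappa+1/2$ is allowed, and the loss is at least $T^{2-\alpha-o(1)}$. This proves part 1.

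### E. Family 2

Let $\kappa<1/8$, and choose $\alpha<1/2$ with $\alpha^2/2>\kappa$. Take $z_j=p^{j-r}$. Then $\sum_{j<r}\log z_j=(\alpha^2/2+o(1))\nu_T$. For small $\theta$ and large $T$, the right side of (4) again exceeds a constant $\theta_0>0$.

If (c) fails at level $j$, some slot $s$ has $P(\tau^1=s)\ge\theta p^{r-j}$. The adversary fires at stage $s$, which is simultaneous with the selection of that slot, and starts a new run after the round. After any other kind of hit, it checks if the round violates (b), and then remains passive for good. After a miss it starts a new run.

Call the play *live* while agent 1 has not been caught and no hit of the latter kinds has occurred. By (4), a run that begins live ends the live state with conditional probability at least
$$
\sum_{j<r}\pi_j\,\theta p^{r-j}\ge\theta\theta_0p^{r+1}=\Omega(T^{-\alpha}).
$$
There is time for $\lfloor m/r^2\rfloor=T^{1/2-o(1)}$ complete runs. Since $\alpha<1/2$, the live state ends with probability $1-o(1)$.

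When it ends, the conditional expected cost is at least $\theta T'$. Indeed, a catch costs $T'$ and two attempts cost at least $T$. A violation of (a) or (b) costs at least $\theta T$ or $\theta T'$ in expectation, respectively. Hence $S^{\rm last}_n\ge(\theta-o(1))T'$, which proves part 2. ∎

**Remark 2.** The cost $T$ of a forbidden attempt can be replaced by a leak. Set $\rho\equiv0$, and add a fixed hidden fair bit $\Theta$ to agent 1's state. Let $Y_t$ reveal $\Theta$ exactly when a forbidden attempt succeeds. In phase 3, charge the average of the old stage cost and the indicator that the adversary guesses $\Theta$.

The full-memory team never reveals $\Theta$. For a last-message strategy, Lemmas 2 and 3 hold with $\Theta$ included in $K$, since $Y_t$ is constant on erased attempts. The first forbidden attempt succeeds with probability $1-p$. So if a forbidden attempt occurs in phase 2 with probability $\xi$, the adversary gains at least $(1-p)\xi T'/4$. The lower bounds on $S^{\rm last}_n-S^u_n$ change only by constant factors. Theorem 3 therefore also holds for the class of instances with free communication and imperfect encryption.
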